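# A General Iterative Process for Systems of Variational Inclusions in Arbitrary Banach Spaces, with Optimal Space-Independent Step Sizes

Claude

*Autonomous unpublished manuscript*

This paper extends a strong convergence theorem of Kamraksa and Wangkeeree, for a system of two variational inclusions with everywhere defined Lipschitzian relaxed cocoercive mappings, to all real Banach spaces. For $L_i$-Lipschitzian mappings with accretivity constants $\nu_i$, we determine exactly, through a scalar extremal problem, the pairs of step sizes that are admissible in every Banach space. For $\nu>0$, the forward step is a contraction in every space whenever $0<\rho\le 6\nu/(3L^2+\nu^2)$. As $\nu/L\to0$, the optimal bound falls short of the Hilbert space bound $2\nu/L^2$ by a relative amount of exact order $(\nu/L)^3$. The AKTT-condition is replaced by a necessary and sufficient condition at one point.

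## 1. Introduction

Let $E\neq\{0\}$ be a real Banach space with dual $E^*$. Its normalized duality mapping is
$$J(x)=\{j\in E^*:\langle x,j\rangle=\|x\|^2=\|j\|^2\}.$$
One calls $E$ *2-uniformly smooth* when, for some $K\ge1$,
$$\|x+y\|^2+\|x-y\|^2\le 2\|x\|^2+2K^2\|y\|^2,\qquad x,y\in E. \tag{1.1}$$
The least such $K$ is the smoothness constant. For $L^p$ with $2\le p<\infty$, one has $K^2=p-1$ [1]. The spaces $L^p[0,1]$ with $p<2$ or $p=\infty$, and $C[0,1]$, admit no such constant.

**Definition 1.1.** (i) An operator $M:E\to2^E$ is *accretive* if, for $u\in Mx$ and $v\in My$, some $j\in J(x-y)$ satisfies $\langle u-v,j\rangle\ge0$. It is *m-accretive* if also $I+\rho M$ is onto for all $\rho>0$. Its resolvent is $J_{(M,\rho)}=(I+\rho M)^{-1}$.

(ii) A mapping $\Psi:E\to E$ is *relaxed $(c,d)$-cocoercive*, where $c,d>0$, if for all $x,y$ some $j\in J(x-y)$ satisfies
$$\langle\Psi x-\Psi y,j\rangle\ge d\|x-y\|^2-c\|\Psi x-\Psi y\|^2 .$$

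(iii) For $L>0$ and $|\nu|\le L$, the class $\mathcal C(\nu,L)$ consists of the $L$-Lipschitzian mappings $\Psi:E\to E$ for which $\Psi-\nu I$ is accretive.

(iv) A mapping $T:E\to E$ is a *pseudocontraction* if $B=I-T$ is accretive. It is an *$\varepsilon$-strict pseudocontraction*, where $\varepsilon>0$, if for all $x,y$ some $j\in J(x-y)$ satisfies $\langle Bx-By,j\rangle\ge\varepsilon\|Bx-By\|^2$. We write $F(T)$ for the fixed point set of $T$.

**Remark 1.2.** An $L$-Lipschitzian relaxed $(c,d)$-cocoercive mapping belongs to $\mathcal C(\nu,L)$ with $\nu=\max\{d-cL^2,-L\}$. If $T$ is an $\varepsilon$-strict pseudocontraction, then $I-T\in\mathcal C(0,1/\varepsilon)$.

Given $\rho_1,\rho_2>0$, the problem is to find $(x^*,y^*)\in E\times E$ with
$$0\in x^*-y^*+\rho_1(\Psi_1y^*+M_1x^*),\qquad 0\in y^*-x^*+\rho_2(\Psi_2x^*+M_2y^*). \tag{1.2}$$
The step sizes $\rho_i$ are part of the problem, so a larger admissible range means that more systems can be solved. For m-accretive $M_i$, (1.2) says that $y^*=J_{(M_2,\rho_2)}(x^*-\rho_2\Psi_2x^*)$ and that $x^*$ is a fixed point of
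$$Q=J_{(M_1,\rho_1)}(I-\rho_1\Psi_1)J_{(M_2,\rho_2)}(I-\rho_2\Psi_2). \tag{1.3}$$

Qin et al. [2] studied (1.2) for inverse-strongly accretive mappings in uniformly convex and 2-uniformly smooth spaces. Kamraksa and Wangkeeree [3] then considered the process
$$
\begin{aligned}
z_n&=J_{(M_2,\rho_2)}(x_n-\rho_2\Psi_2x_n),\qquad y_n=J_{(M_1,\rho_1)}(z_n-\rho_1\Psi_1z_n),\\
x_{n+1}&=\alpha_n\gamma f(x_n)+\beta_nx_n+\big((1-\beta_n)I-\alpha_nA\big)\big[\mu S_nx_n+(1-\mu)y_n\big],
\end{aligned}\tag{1.4}
$$
where $x_1\in E$ and $\mu\in(0,1)$. We quote their result with the conventions that its proof requires: the $M_i$ are m-accretive, and strict pseudocontractions are as in Definition 1.1.

**Theorem KW** (see [3, Theorem 3.4]). *Suppose that $E$ is strictly convex, is 2-uniformly smooth with constant $K$, and has a weakly sequentially continuous duality mapping. Let $\Psi_i$ be $L_i$-Lipschitzian and relaxed $(c_i,d_i)$-cocoercive, with*
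$$0<\rho_i<\frac{d_i-c_iL_i^2}{K^2L_i^2},\qquad i=1,2. \tag{1.5}$$
*For $\varepsilon$-strict pseudocontractions $T_n$, put $S_n=(1-\varepsilon/K^2)I+(\varepsilon/K^2)T_n$. Assume the following.*

- *$\Omega=F(Q)\cap\bigcap_nF(T_n)\ne\emptyset$.*
- *$\sum_n\sup_{x\in B}\|S_{n+1}x-S_nx\|<\infty$ for bounded $B$ (the AKTT-condition), and $F(\lim_nS_n)=\bigcap_nF(S_n)$.*
- *$f$ is an $\alpha$-contraction, $A$ is bounded, linear, self-adjoint and strongly positive with coefficient $\bar\gamma$, and $0<\gamma<\bar\gamma/\alpha$.*
- *$\alpha_n,\beta_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $0<\liminf\beta_n\le\limsup\beta_n<1$.*

*Then $x_n$ converges strongly to a point $\tilde x\in\Omega$ with $\langle(A-\gamma f)\tilde x,J(\tilde x-z)\rangle\le0$ for all $z\in\Omega$.*

Later, Imnang [4] dispensed with weak continuity of $J$ for a related system of relaxed cocoercive variational inequalities in uniformly convex and 2-uniformly smooth spaces. Song et al. [5] treated inverse-strongly accretive systems in $q$-uniformly smooth spaces. The usual tool in this area is Xu's inequality [6]. For $\Psi\in\mathcal C(\nu,L)$ with $\nu>0$, it makes $I-\rho\Psi$ a contraction when $\rho^{q-1}<q\nu/(C_qL^q)$, where $C_q$ depends on the space. This range shrinks to nothing as $C_q$ grows.

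Less is known without smoothness. Estimates like those of Liu [7] hold in every Banach space, but they control the distance to a zero of $\Psi$, and the $\Psi_i$ need not vanish at a solution of (1.2). The closest result known to us is that of Bullo et al. [8] (see also [9]): for any norm on $\mathbb R^N$, the mapping $I-\rho\Psi$ is a contraction if $0<\rho<\nu/(L(L+\nu))$.

In this paper we find the best result that does not depend on the space. Define
$$\theta(\rho;\nu,L)=\sup\big\{g(0)+\rho g'(0):\ g\in C^\infty[0,\infty),\ |g^{(k)}(t)|\le L^ke^{-\nu t}\ \text{for all }k\ge0,\ t\ge0\big\}, \tag{1.6}$$
and write $\theta_i=\theta(\rho_i;\nu_i,L_i)$. We prove the following.

1. The number $\theta(\rho;\nu,L)$ is the best Lipschitz constant of $I-\rho\Psi$ valid for all Banach spaces and all $\Psi\in\mathcal C(\nu,L)$ (Theorem 3.1).
2. For $\Psi_i\in\mathcal C(\nu_i,L_i)$ and nonexpansive $S_n$ with $\Omega\neq\emptyset$, the conclusion of Theorem KW holds in every Banach space, without the AKTT-condition, if $\theta_1\theta_2<1$ (Theorem 3.3). It fails in some space if $\theta_1\theta_2\ge1$ (Theorem 3.6).
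3. The condition $\theta_1\theta_2<1$ holds if $\nu_i>0$ and $\rho_i\le6\nu_i/(3L_i^2+\nu_i^2)$. This range is at least $3K^2/2$ times as long as (1.5), and more than twice as long as that of [8].
4. For small $\nu/L>0$, the Hilbert space range $\rho<2\nu/L^2$ is not valid in all Banach spaces. The relative loss has exact order $(\nu/L)^3$ (Theorem 3.9).

Saeidi [10] and Soori [11] observed that Lipschitzian relaxed cocoercive problems of this kind have only one solution. The same is true in Theorem KW and here. In particular, our results do not contain those of [2, 5], where the solution set may be larger.

Three ideas in the proofs are borrowed. Smoothing by convolution is classical [12, Chapter 6], and differentiation has been used to compare Lipschitz and linear numerical radii [13, 14]. Passing from operators to a scalar extremal problem follows the theory of extremal algebras [15]. The identity behind Lemma 3.7 is a two-point expansion of the type studied by Whittaker and Schoenberg (see [16]).

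## 2. Preliminaries

We begin with three known results.

**Lemma 2.1** (see [17]). *$M$ is accretive if and only if $\|x-y\|\le\|x-y+h(u-v)\|$ for all $h>0$, $u\in Mx$ and $v\in My$. In particular, resolvents of m-accretive operators are single valued and nonexpansive on $E$.*

**Lemma 2.2** (see [18]). *A bounded linear operator $D$ belongs to $\mathcal C(\nu,L)$ if and only if $\|D\|\le L$ and $\|e^{-tD}\|\le e^{-\nu t}$ for all $t\ge0$.*

**Lemma 2.3** (see [19]). *Let $0<\epsilon<1$, and let $x\in E$ and $\varphi\in E^*$ have norm one, with $\varphi(x)>1-\epsilon^2/4$. Then there are $x'$ and $\varphi'$ of norm one with $\varphi'(x')=1$, $\|x-x'\|\le\epsilon$ and $\|\varphi-\varphi'\|\le\epsilon$.*

The next standard fact allows accretivity to be averaged in a nonsmooth space.

**Lemma 2.4.** *If $\Psi\in\mathcal C(\nu,L)$, then $\langle\Psi x-\Psi y,j\rangle\ge\nu\|x-y\|^2$ for every $j\in J(x-y)$.*

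*Proof.* Put $B=\Psi-\nu I$, $x_h=x-hBx$ and $y_h=y-hBy$. Since $B$ is Lipschitzian, Lemma 2.1 gives
$$\|x_h-y_h\|\le\|x_h-y_h+h(Bx_h-By_h)\|\le\|x-y\|+O(h^2).$$
Hence
$$\|x-y\|^2-h\langle Bx-By,j\rangle=\langle x_h-y_h,j\rangle\le\|x-y\|^2+O(h^2).$$
Divide by $h$ and let $h\downarrow0$. ∎

Let $X(\nu,L)$ be the Banach space of real functions $g\in C^\infty[0,\infty)$ with
$$\|g\|=\sup_{k\ge0,\ t\ge0}L^{-k}e^{\nu t}|g^{(k)}(t)|<\infty .$$
The supremum in (1.6) is taken over its unit ball.

**Lemma 2.5.** *On $X(\nu,L)$, the operator $Dg=-g'$ satisfies $e^{-tD}g=g(\cdot+t)$ and belongs to $\mathcal C(\nu,L)$. The supremum in (1.6) is attained.*

*Proof.* Clearly $\|D\|\le L$. The bounds on the derivatives force the Taylor remainders of $g$ to tend to zero, so $e^{-tD}g=g(\cdot+t)$. This function has norm at most $e^{-\nu t}\|g\|$, and Lemma 2.2 applies. By the Arzelà–Ascoli theorem, the unit ball is compact for locally uniform convergence of all derivatives. This gives attainment. ∎

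## 3. Main Results

We first prove the estimate that replaces the smoothness inequality.

**Theorem 3.1.** *Let $E$ be any real Banach space, $\Psi\in\mathcal C(\nu,L)$ and $\rho>0$. Then*
$$\|(I-\rho\Psi)x-(I-\rho\Psi)y\|\le\theta(\rho;\nu,L)\|x-y\|,\qquad x,y\in E. \tag{3.1}$$
*The constant is attained by the operator $D$ on $X(\nu,L)$.*

*Proof.* Write $\theta=\theta(\rho;\nu,L)$. First let $\Psi$ be linear. For $v\in E$ and $\varphi\in E^*$ of norm one, put $g(t)=\varphi(e^{-t\Psi}v)$. By Lemma 2.2, $|g^{(k)}(t)|\le L^ke^{-\nu t}$. Thus
$$\varphi(v-\rho\Psi v)=g(0)+\rho g'(0)\le\theta,$$
which proves (3.1) in this case.

Now let $\Psi$ be arbitrary, and fix $x,y$. Starting from $\operatorname{span}\{x,y\}$, repeatedly adjoin images under $\Psi$ and take closed spans. The closure of the union is a separable $\Psi$-invariant subspace, so we may assume that $E$ is separable.

Let $\{e_i\}$ be dense in the unit ball, and let $\xi_i$ be independent and uniformly distributed on $[-1,1]$. For $\epsilon>0$, put $\epsilon_i=2^{-i}\epsilon$ and
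$$\Psi_\epsilon(u)=\mathbb E\,\Psi\Big(u+\sum_{i\ge1}\epsilon_i\xi_ie_i\Big).$$
Then $\Psi_\epsilon$ is $L$-Lipschitzian and $\|\Psi_\epsilon u-\Psi u\|\le L\epsilon$. Averaging the inequality of Lemma 2.4 gives
$$\langle\Psi_\epsilon(u+hv)-\Psi_\epsilon(u),j\rangle\ge\nu h\|v\|^2,\qquad h>0,\ j\in J(v). \tag{3.2}$$

Let $\Phi_i$ be defined like $\Psi_\epsilon$, but with the $i$th summand omitted. Then
$$\Psi_\epsilon(u)=\frac1{2\epsilon_i}\int_{-\epsilon_i}^{\epsilon_i}\Phi_i(u+se_i)\,ds.$$
So the derivative of $\Psi_\epsilon$ in the direction $e_i$ is $[\Phi_i(u+\epsilon_ie_i)-\Phi_i(u-\epsilon_ie_i)]/(2\epsilon_i)$, which is continuous in $u$. It follows that
$$D_uv=\lim_{h\to0}h^{-1}\big(\Psi_\epsilon(u+hv)-\Psi_\epsilon(u)\big)$$
exists and is linear for $v\in\operatorname{span}\{e_i\}$. The difference quotients are $L$-Lipschitzian in $v$. Hence the limit exists for all $v\in E$ and defines a linear operator of norm at most $L$.

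By (3.2), $D_u\in\mathcal C(\nu,L)$. The linear case gives $\|I-\rho D_u\|\le\theta$ for every $u$. The mean value inequality yields (3.1) for $\Psi_\epsilon$, and we let $\epsilon\to0$.

Finally, a maximizer $g$ in (1.6) satisfies $\|g\|\le1$ and $\|(I-\rho D)g\|\ge g(0)+\rho g'(0)=\theta$. ∎

**Lemma 3.2.** *The function $\theta$ is convex in $\rho\geq0$, equals $1$ at $\rho=0$, and satisfies*
$$\sqrt{1-2\nu\rho+L^2\rho^2}\le\theta(\rho;\nu,L)\le e^{-\nu\rho}+L^2\int_0^\rho(\rho-s)e^{-\nu s}\,ds. \tag{3.3}$$
*In particular, for $\nu\ge0$,*
$$\theta(\rho;\nu,L)\le1-\nu\rho+\tfrac12(L^2+\nu^2)\rho^2. \tag{3.4}$$
*If $\nu>0$, then $\{\rho>0:\theta(\rho;\nu,L)<1\}$ is an interval $(0,\rho^*(\nu,L))$, where*
$$\frac{6\nu}{3L^2+\nu^2}<\rho^*(\nu,L)\le\frac{2\nu}{L^2}. \tag{3.5}$$

*Proof.* As a supremum of affine functions, $\theta$ is convex. For the lower bound in (3.3), use $g(t)=\operatorname{Re}(ce^{-zt})$ with $|c|=1$ and $z=\nu+i\sqrt{L^2-\nu^2}$. The upper bound follows from
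$$g(0)+\rho g'(0)=g(\rho)-\int_0^\rho(\rho-s)g''(s)\,ds.$$
These bounds give $\theta(0;\nu,L)=1$ and (3.4).

Let $\nu>0$, $u=\nu\rho>0$ and $r=\nu^2/L^2$. The right side of (3.3) is $e^{-u}+(e^{-u}-1+u)/r$. It is less than $1$ exactly when $u/(1-e^{-u})<1+r$. For $u\le2r/(1+r/3)$ we have
$$\frac u{1-e^{-u}}=\frac u2+\frac u2\coth\frac u2\le1+\frac u2\Big(1+\frac u6\Big)<1+r.$$
So $\theta<1$ for $0<\rho\le6\nu/(3L^2+\nu^2)$. By (3.3), $\theta\ge1$ at $\rho=2\nu/L^2$. Convexity finishes the proof. ∎

We can now prove the convergence theorem.

**Theorem 3.3.** *Let $E$ be any real Banach space. For $i=1,2$, let $M_i$ be m-accretive, $\Psi_i\in\mathcal C(\nu_i,L_i)$ and $\rho_i>0$. Assume that*
$$\Theta:=\theta(\rho_1;\nu_1,L_1)\,\theta(\rho_2;\nu_2,L_2)<1. \tag{3.6}$$
*Then (1.2) has exactly one solution $(x^*,y^*)$.*

*Further, let the mappings $S_n:E\to E$ be $s$-Lipschitzian, and let $\mu\in(0,1)$ satisfy*
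$$\chi:=\mu s+(1-\mu)\Theta<1. \tag{3.7}$$
*(This is automatic for $s=1$.) Let $f$ be Lipschitzian, $A$ bounded and linear, and $\gamma\in\mathbb R$. Let $\alpha_n,\beta_n\in[0,1]$ satisfy $\alpha_n\to0$ and $\limsup\beta_n<1$. Put $r_n=\|S_nx^*-x^*\|$. Then, for every $x_1$, the process (1.4) has the following properties.*

*(i) $x_n\to x^*$ strongly if and only if $r_n\to0$. In that case $z_n\to y^*$.*

*(ii) There are $C>0$ and $\omega\in(0,1)$ such that*
$$\|x_n-x^*\|\le C\Big(\omega^n+\sum_{k<n}\omega^{n-k}(\alpha_k+r_k)\Big),\qquad n\ge1.$$

*Proof.* By Lemma 2.1 and Theorem 3.1, $Q$ is $\Theta$-Lipschitzian. The contraction principle gives the first assertion.

Put $\Delta_n=\|x_n-x^*\|$ and $t_n=\mu S_nx_n+(1-\mu)Qx_n$. Then $\|t_n-x^*\|\le\chi\Delta_n+r_n$, and
$$x_{n+1}-x^*=\beta_n(x_n-x^*)+\big((1-\beta_n)I-\alpha_nA\big)(t_n-x^*)+\alpha_n\big(\gamma f(x_n)-Ax^*\big). \tag{3.8}$$
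If $a$ is a Lipschitz constant of $f$, it follows that
$$
\begin{aligned}
\Delta_{n+1}\le{}&\big[1-(1-\beta_n)(1-\chi)+\alpha_n(|\gamma|a+\|A\|)\big]\Delta_n\\
&+\alpha_n\|\gamma f(x^*)-Ax^*\|+(1+\alpha_n\|A\|)r_n .
\end{aligned}
$$
For large $n$ the bracket is at most some $\omega\in(0,1)$. Iteration gives (ii). Hence $r_n\to0$ implies $x_n\to x^*$, and then $z_n\to y^*$ by continuity.

Conversely, suppose that $x_n\to x^*$. By (3.8), $((1-\beta_n)I-\alpha_nA)(t_n-x^*)\to0$. Since $\liminf(1-\beta_n-\alpha_n\|A\|)>0$, we get $t_n\to x^*$. As $Qx_n\to x^*$ and $\mu>0$, also $S_nx_n\to x^*$. Thus $r_n\le s\Delta_n+\|S_nx_n-x^*\|\to0$. ∎

Theorem 3.1 also controls the mappings $S_n$ that arise from pseudocontractions.

**Corollary 3.4.** *Let $E,M_i,\Psi_i,\rho_i,f,A,\gamma,\alpha_n,\beta_n$ be as in Theorem 3.3, and let $\mu\in(0,1)$. Let $T_n$ be pseudocontractions such that every $I-T_n$ is $\ell$-Lipschitzian and $\Omega=F(Q)\cap\bigcap_nF(T_n)\neq\emptyset$. Put $S_n=(1-\tau)I+\tau T_n$ with $\tau>0$. Suppose either that all $S_n$ are nonexpansive or that*
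$$\tau^2\ell^2<2(1-\mu)(1-\Theta)/\mu .$$
*Then $\Omega=\{x^*\}$, and (1.4) satisfies $(x_n,z_n)\to(x^*,y^*)$ strongly.*

*Proof.* By Theorem 3.1 and (3.4) with $\nu=0$, each $S_n$ is $(1+\tau^2\ell^2/2)$-Lipschitzian. So (3.7) holds in both cases. Since $\emptyset\ne\Omega\subset F(Q)=\{x^*\}$, we have $r_n=0$ for all $n$. ∎

**Remark 3.5.** Corollary 3.4 contains Theorem KW. Indeed, put $\nu_i=d_i-c_iL_i^2$. Then (1.5) gives $\rho_i<\nu_i/L_i^2$, so (3.6) follows from (3.5). The $S_n$ are nonexpansive by [3, Lemma 2.10], and the variational inequality holds because $\Omega$ is a singleton. The improvements are as follows.

(a) Strict convexity, 2-uniform smoothness and weak continuity of $J$ are removed.

(b) The range (1.5) is enlarged to (3.6), which does not involve $K$. One of the $\nu_i$ may even be zero or negative.

(c) The AKTT-condition and the condition on $F(\lim S_n)$ are removed. So are strong positivity of $A$, the bound on $\gamma$, and the conditions $\sum\alpha_n=\infty$ and $\liminf\beta_n>0$.

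Part (c) only uses that $Q$ is a contraction. Parts (a) and (b) rest on Theorem 3.1.

Next we show that (3.6) cannot be weakened.

**Theorem 3.6.** *Suppose that $\theta_1\theta_2\ge1$. Each of the following occurs for some Banach space $E$, m-accretive $M_i$ and affine $\Psi_i\in\mathcal C(\nu_i,L_i)$.*

*(i) Problem (1.2) has infinitely many solutions.*

*(ii) Problem (1.2) has no solution.*

*(iii) The only solution is $(0,0)$, but for some $x_1$ the process (1.4) with $S_n=A=I$, $\gamma=1$ and $f\equiv x_1$ satisfies $\|x_n\|\ge1$ for all $n$, whenever $\alpha_n,\beta_n\ge0$ and $\alpha_n+\beta_n\le1$.*

*If $\theta_1\theta_2>1$ and $0\le\nu_i<L_i$, then $E$ can be taken to be a finite-dimensional subspace of $\ell^p$ for some $p\in[2,\infty)$, with $\Psi_i$ relaxed $(c_i,d_i)$-cocoercive and $d_i-c_iL_i^2=\nu_i$.*

The spaces in the last assertion satisfy all the geometric hypotheses of Theorem KW.

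*Proof.* By Theorem 3.1, there are spaces $X_i$, linear operators $D^{(i)}\in\mathcal C(\nu_i,L_i)$ on $X_i$, and unit vectors $u_i,v_i$ with $(I-\rho_iD^{(i)})u_i=\theta_iv_i$. Give $E=X_1\oplus X_2$ the maximum norm, and put
$$\Psi_1=D^{(1)}\oplus\nu_1I,\qquad \Psi_2=\nu_2I\oplus D^{(2)},\qquad x=(v_1,u_2),\qquad y=(u_1,v_2).$$
By Lemma 2.2, $\Psi_i\in\mathcal C(\nu_i,L_i)$. Let $\varphi$ be a unit functional norming $v_1$ in the first coordinate, and $\psi$ one norming $v_2$ in the second. Then
$$\|x\|=\|\varphi\|=\varphi(x)=1,\qquad\|y\|=\|\psi\|=\psi(y)=1, \tag{3.9}$$
and
$$\lambda_0:=\varphi(y-\rho_1\Psi_1y)\,\psi(x-\rho_2\Psi_2x)=\theta_1\theta_2\ge1 .$$

For $a\ge0$, define $M_1z=az+\ker\varphi$ on $\mathbb Rx$ and $M_2z=\ker\psi$ on $\mathbb Ry$, with empty values elsewhere. By (3.9), these operators are m-accretive, with
$$J_{(M_1,\rho)}w=\frac{\varphi(w)}{1+\rho a}\,x,\qquad J_{(M_2,\rho)}w=\psi(w)\,y .$$
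So $Q$ is linear, has range $\mathbb Rx$, and satisfies $Qx=\lambda x$ with $\lambda=\lambda_0/(1+\rho_1a)$. Every $\lambda\in(0,\lambda_0]$ can be obtained.

The choice $\lambda=1$ gives (i). If we also subtract the constant $x/\rho_1$ from $\Psi_1$, then $Q$ acts on $\mathbb Rx$ as a nonzero translation. This gives (ii).

For (iii), take $x_1=x$. Then $x_n=s_n(\lambda)x$, where $s_1=1$ and
$$s_{n+1}=\alpha_n+\big[\beta_n+(1-\beta_n-\alpha_n)(\mu+(1-\mu)\lambda)\big]s_n .$$
Thus $s_n$ is continuous in $\lambda$, $s_n(1)=1$, and $s_n(\lambda)\ge1$ for $\lambda\ge1$. If $\lambda_0>1$, choose $\lambda=\lambda_0$. If $\lambda_0=1$, let all operators act coordinatewise on $\ell^\infty(E)$, with $\lambda=k/(k+1)$ in the $k$th coordinate, and start at $(x,x,\dots)$. The hypotheses are preserved, by Lemmas 2.1 and 2.2 and the resolvent formulas. Now $F(Q)=\{0\}$, while $\|x_n\|\ge\lim_ks_n(k/(k+1))=1$.

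It remains to prove the last assertion. We first make the spaces $X_i$ finite dimensional, omitting the index $i$. Fix $b\in(\nu,L)$. For small $\eta>0$, put
$$\nu_\eta=(1-\eta)\nu+\eta b,\qquad L_\eta=(1-\eta)L+\eta b.$$
On $X(\nu,L)$, the operator $D'=(1-2\eta)D+2\eta bI$ belongs to $\mathcal C(\nu_{2\eta},L_{2\eta})$. By Lemma 2.2, its complex spectrum lies in the open convex set
$$U=\{z:|z|<L_\eta,\ \operatorname{Re}z>\nu_\eta\}.$$
Let $g_0$ be a maximizer in (1.6), and put $g(t)=(e^{-tD'}g_0)(0)$. Then $g$ lies in the unit ball of $X(\nu_\eta,L_\eta)$, and $g(0)+\rho g'(0)\to\theta$ as $\eta\to0$.

The holomorphic functional calculus gives $g(t)=\oint e^{-zt}H(z)\,dz$ over a contour in $U$, with $H$ continuous. The map $z\mapsto e^{-z\,\cdot}$ is continuous from $U$ into the complexification of $X(\nu_\eta,L_\eta)$. So the real parts of the Riemann sums converge to $g$ in that space. The derivatives of each such sum span a finite-dimensional $D$-invariant subspace. Hence, for small $\eta$, there are finite-dimensional operators in $\mathcal C(\nu_\eta,L_\eta)$ with $\|I-\rho D\|$ as close to $\theta$ as we wish.

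The construction above now gives a finite-dimensional $E$ and linear $\Psi_i\in\mathcal C(\nu_i',L_i')$, with $\nu_i'>\nu_i$, $L_i'<L_i$ and $\lambda_0>1$. Choose $d_i\in(\nu_i,\nu_i')$. By (3.4), there is $h>0$ such that
$$\|\Psi_i\|<L_i,\qquad\|I-h\Psi_i\|<1-hd_i,\qquad i=1,2. \tag{3.10}$$
The norm of $E$ can be approximated, uniformly on its sphere, by norms $(\sum_{k=1}^N|\varphi_k(\cdot)|^p)^{1/p}$ with $\varphi_k\in E^*$ and $p\ge2$. For a close enough approximation, (3.10) persists. By Lemma 2.3, small changes of $x,y,\varphi,\psi$ restore (3.9) and keep $\lambda_0>1$.

In the new norm, (3.10) implies $\langle\Psi_iv,J(v)\rangle\ge d_i\|v\|^2$. So $\Psi_i$ is relaxed $(c_i,d_i)$-cocoercive with $c_i=(d_i-\nu_i)/L_i^2$. The proofs of (i)–(iii) apply unchanged. ∎

Finally, we compare $\rho^*(\nu,L)$ with $2\nu/L^2$, the threshold in Hilbert spaces of dimension at least two. We need two lemmas.

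**Lemma 3.7.** *There is an absolute constant $a_1>0$ such that, for $0\le\nu\le1$ and $g$ in the unit ball of $X(\nu,1)$,*
$$-g'(0)-g'''(0)\le\frac\pi2\big(1+g''(0)\big)-a_1\big(1-g^{(4)}(0)\big)-2\nu+\frac\pi2\nu^2 .$$

*Proof.* We have $z(1+z^2)=V(z)+W(z)e^{-\pi z/2}$, where
$$V(z)=z(1+z^2)\tanh\frac{\pi z}2,\qquad W(z)=\frac{z(1+z^2)}{\cosh(\pi z/2)}$$
are holomorphic for $|z|<3$. The partial fraction expansion of $\tanh$ gives, near $0$,
$$\tanh\frac{\pi z}2=\sum_{n\ge0}(-1)^n\zeta_nz^{2n+1},\qquad \zeta_n=\frac4\pi\sum_{r=1,3,5,\dots}r^{-2n-2}.$$
The numbers $\zeta_n$ decrease strictly from $\pi/2$ to the limit $4/\pi$. With $a_n=\zeta_{n-1}-\zeta_n>0$, we obtain
$$V(z)=\frac\pi2z^2+\sum_{n\ge1}(-1)^{n+1}a_nz^{2n+2},\qquad\sum_{n\ge1}a_n=\frac\pi2-\frac4\pi .$$
The product formula for $\cosh$ gives
$$W(z)=z\prod_{r=3,5,\dots}\Big(1+\frac{z^2}{r^2}\Big)^{-1}=\sum_{n\ge0}(-1)^nb_nz^{2n+1},$$
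where $b_n>0$ and $\sum b_n=W(i)/i=4/\pi$.

Substitute for $z$ the operator $D$ of Lemma 2.5, which has norm at most $1$. Apply the resulting identity to $g$ and evaluate at $0$:
$$-g'(0)-g'''(0)=\frac\pi2g''(0)+\sum_{n\ge1}(-1)^{n+1}a_ng^{(2n+2)}(0)-\sum_{n\ge0}(-1)^nb_ng^{(2n+1)}\Big(\frac\pi2\Big).$$
The right side is at most
$$\frac\pi2g''(0)+\frac\pi2-\frac4\pi-a_1\big(1-g^{(4)}(0)\big)+\frac4\pi e^{-\pi\nu/2}.$$
Now use $e^{-u}\le1-u+u^2/2$ for $u\geq 0$. ∎

Put $I_k=[0,1.5]$ for odd $k$ and $I_k=[0,3.1]$ for even $k$. Let
$$\mathcal V=\operatorname{span}\{1,e^{-t/3},e^{-2t/3}\}.$$
The map $v\mapsto(v(0),v'(0),v''(0))$ is a bijection from $\mathcal V$ onto $\mathbb R^3$.

**Lemma 3.8.** *There is a real finite sum $w(t)=\sum_jc_je^{-z_jt}$, with $|z_j|<1$ and $\operatorname{Re}z_j\ge0$, such that*
$$w(0)=1,\quad w'(0)=0,\quad w''(0)=-1,\quad w'''(0)<0,\quad\sup_{k\ge0}\ \sup_{t\in[0,\infty)\setminus I_k}|w^{(k)}(t)|<1 .$$

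*Proof.* Let $b=1.02$. For small $s>0$, put
$$w_s(t)=(1+bs)e^{-st}\cos\big((1-s^2)t-(1+b)s\big)+bs\big(e^{-(1-s)t}-2\big).$$
Its exponents $s\pm i(1-s^2)$, $1-s$ and $0$ are as required. Moreover, $w_0=\cos t$ and
$$\partial_sw_s\big|_{s=0}=(b-t)\cos t+(1+b)\sin t+b(e^{-t}-2).$$
Therefore
$$(w_s,w_s',w_s'',w_s''')(0)=(1,\ 0,\ -1,\ 2(1-b)s)+O(s^2).$$
The supremum in the statement, computed for $w_s$, is at most
$$\max\big\{(1+bs)e^{-1.5s}+bs\,e^{-1.5(1-s)},\ (1+bs)e^{-3.1s}+2bs\big\}=1-0.04s+O(s^2).$$
Adding an element of $\mathcal V$ with coefficients $O(s^2)$ makes the first three conditions exact. For small $s$, the two strict inequalities survive. ∎

**Theorem 3.9.** *There are absolute constants $C_1,C_2,\nu_0>0$ such that, for $0<\nu/L\le\nu_0$,*
$$\frac{2\nu}{L^2}\Big(1-C_2\frac{\nu^3}{L^3}\Big)\le\rho^*(\nu,L)\le\frac{2\nu}{L^2}\Big(1-C_1\frac{\nu^3}{L^3}\Big). \tag{3.11}$$

*Proof.* Rescaling $t$ gives $\theta(\rho;\nu,L)=\theta(\rho L;\nu/L,1)$. So let $L=1$ and write $\theta(\rho)$. Throughout, $\nu>0$ is sufficiently small. We show that $\theta(2\nu)-1$ has exact order $\nu^5$.

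Write $\nu=\sin\delta$, $\sigma=\cos\delta$ and $t_0=2\delta/\sigma$. For $g\in X(\nu,1)$, put
$$\Lambda(g)=g(0)+2\nu g'(0),\qquad h=g''+2\nu g'+g .$$
The function $u=e^{\nu t}g$ solves $u''+\sigma^2u=e^{\nu t}h$. Since $\cos2\delta=1-2\nu^2$ and $\sin2\delta=2\nu\sigma$, variation of constants gives
$$u(t_0)=\Lambda(g)+\int_0^{t_0}\frac{\sin\sigma(t_0-t)}{\sigma}\,e^{\nu t}h(t)\,dt .$$
Expanding $h$ at $0$ and using $|h'''|\le4\|g\|$, we get
$$\Big|\Lambda(g)-e^{\nu t_0}g(t_0)+\sum_{i=0}^2\kappa_ih^{(i)}(0)\Big|\le4\kappa_3\|g\|, \tag{3.12}$$
where
$$\kappa_i=\int_0^{t_0}\frac{\sin\sigma(t_0-t)}{\sigma}\,e^{\nu t}\,\frac{t^i}{i!}\,dt\sim\frac{(2\nu)^{i+2}}{(i+2)!}\qquad(\nu\to0).$$

*Upper bound for $\theta(2\nu)$.* Take $\|g\|\le1$ with $\Lambda(g)=\theta(2\nu)$, which is at least $1$ by (3.3). Put $P=1+g''(0)\ge0$ and $R=1-g^{(4)}(0)\ge0$. Then $h(0)=\Lambda(g)+g''(0)\ge P$. Lemma 3.7 and the bounds $|g^{(k)}(0)|\le1$ give
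$$-h'(0)\le\frac\pi2P-a_1R+\frac\pi2\nu^2,\qquad -h''(0)\le R+2\nu .$$
Since $e^{\nu t_0}g(t_0)\le1$, (3.12) yields
$$\theta(2\nu)-1\le-\Big(\kappa_0-\frac\pi2\kappa_1\Big)P-(a_1\kappa_1-\kappa_2)R+\frac\pi2\kappa_1\nu^2+2\nu\kappa_2+4\kappa_3 .$$
Both expressions in parentheses are positive for small $\nu$. Hence $\theta(2\nu)-1=O(\nu^5)$.

*Lower bound for $\theta(2\nu)$.* Let $w$ be as in Lemma 3.8. Choose $v_\nu\in\mathcal V$ so that $W_\nu=e^{-\nu t}(w+v_\nu)$ satisfies
$$(w+v_\nu)(t_0)=1,\qquad(w+v_\nu)'(t_0)=0,\qquad W_\nu''(0)=-1+\nu^2. \tag{3.13}$$
These are three linear equations for $v_\nu$. As $\nu\to0$, their matrix tends to an invertible matrix and their right side tends to zero. So $v_\nu$ exists and tends to $0$.

Put
$$u_k=e^{\nu t}W_\nu^{(k)}=(d/dt-\nu)^k(w+v_\nu).$$
All exponents of $w+v_\nu$ have modulus less than $1$ and nonnegative real part. Hence $u_k(t)\to w^{(k)}(t)$ as $\nu\to0$, uniformly in $k$ and $t$. Also $\sup_t|w^{(k)}(t)|\to0$ as $k\to\infty$. So there are $B\ge1$ and $N$, independent of $\nu$, such that
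$$|u_k(t)|\le B\ \text{ for all }k,t,\qquad|u_k(t)|\le1\ \text{ if }k>N\text{ or }t\notin I_k. \tag{3.14}$$

Apply (3.12) to $W_\nu$. For this function $h(0)=\Lambda(W_\nu)-1+\nu^2$, so
$$(1+\kappa_0)\big(\Lambda(W_\nu)-1\big)=-\kappa_1h'(0)+O(\nu^4).$$
Since $h'(0)\to w'''(0)<0$, there is an absolute constant $c>0$ with
$$\Lambda(W_\nu)\ge1+c\nu^3. \tag{3.15}$$

Now let $G(t)=e^{-\nu t}\cos(\sigma t-2\delta)$. Then $\Lambda(G)=1$ and
$$e^{\nu t}G^{(k)}(t)=\cos\phi_k(t),\qquad \phi_k(t)=\sigma t+(k-2)\delta+k\pi/2 .$$
Put $\epsilon=\nu^2/(8B^2)$ and $g=(1-\epsilon)G+\epsilon W_\nu$. We claim that $\|g\|\le1$. It suffices to show that
$$(1-\epsilon)|\cos\phi_k(t)|+\epsilon|u_k(t)|\le1\qquad\text{for all }k,t. \tag{3.16}$$
By (3.14), only $k\le N$ and $t\in I_k$ need be considered. Fix $\eta\in(0,1)$ with $w>0$ and $w''<0$ on $[0,\eta]$. There are four cases.

- *$k$ is odd, or $k$ is even and $t\ge\eta$.* As $\nu\to0$, $|\cos\phi_k(t)|$ tends uniformly to $|\sin t|$ or $|\cos t|$, respectively. These limits are at most $\max\{\sin1.5,\ \cos\eta,\ |\cos3.1|\}<1$. Since $\epsilon B\to0$, (3.16) holds.

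- *$k=0$ and $t\le\eta$.* The function $u_0$ is positive and concave on $[0,\eta]$. By (3.13), its maximum there is $1$, which gives (3.16).

- *$k=2$ and $t\le\eta$.* Here $|\cos\phi_2(t)|=\cos\sigma t\le1-t^2/4$. Since $u_2'=\nu u_2+u_3$, we have $|u_2(t)|\le1-\nu^2+2Bt$. The left side of (3.16) is therefore at most
$$1-\epsilon\nu^2-t^2/8+2\epsilon Bt\le1-\epsilon\nu^2+8\epsilon^2B^2=1 .$$

- *$k\ge4$ is even and $t\le\eta$.* Here $2\delta\le\sigma t+(k-2)\delta\le\pi/2$. So the left side of (3.16) is at most $\cos2\delta+\epsilon B=1-2\nu^2+\epsilon B\le1$.

This proves the claim. By (3.15),
$$\theta(2\nu)\ge\Lambda(g)\ge1+\frac{c}{8B^2}\,\nu^5 .$$

*Conclusion.* We now know that $\nu<\rho^*<2\nu$ and $\theta(\rho^*)=1$. By (3.4), $\theta(\nu)\le1-\nu^2/3$ and $\theta(3\nu)\le1+2\nu^2$. Convexity gives
$$\frac\nu3\le\frac{1-\theta(\nu)}{\rho^*-\nu}\le\frac{\theta(2\nu)-1}{2\nu-\rho^*}\le\frac{\theta(3\nu)-\theta(2\nu)}{\nu}\le2\nu .$$
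Thus $2\nu-\rho^*$ has exact order $\nu^4$, which is (3.11). ∎

We have not obtained a closed formula for $\rho^*$. The explicit bounds are already close to each other in a moderately ill-conditioned case.

**Example 3.10.** Let $L_i=10$ and $d_i-c_iL_i^2=1$.

In $L^{101}[0,1]$, condition (1.5) requires $\rho_i<0.0001$. In $L^1[0,1]$, $L^{3/2}[0,1]$ and $C[0,1]$, Theorem KW does not apply. Condition (3.6) holds, in every Banach space, for $\rho_i\le6/301=0.01993\ldots$. It fails for $\rho_1=\rho_2=0.02$, by (3.3).

For an asymmetric case, take $\rho_1=1/101$, so that $\theta_1\le1-1/202$ by (3.4). Then $\Psi_2$ may be any accretive $L_2$-Lipschitzian mapping with $\rho_2L_2\le0.09$, because $(1-1/202)(1+0.09^2/2)<1$.
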